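# Shell Bounds Are Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shell bound predicts a learning curve from the number, or the prior weight, of the hypotheses at each true error rate. Such bounds are known to be tight on specially built classes. We prove a converse for every class and every learning algorithm.

Fix an input distribution and a positive rate of random label noise. For any learner there is a *single* prior whose shell bound matches the learner's error at every target and at all sample sizes $m=1,2,4,\dots$ simultaneously. The match loses a factor arbitrarily close to one in error, a constant factor in sample size, and an additive $O(1/m)$. Without noise, matching error $\epsilon$ costs a further factor $\log(1/\epsilon)$ in sample size, and this factor is necessary. The same construction shows that, in standard regression and density models, every estimator is matched by the tempered posterior of one fixed prior.

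## 1 Introduction

A shell bound sorts hypotheses by true error rate and charges each shell only for its chance of looking good on the sample. Haussler, Kearns, Seung and Tishby [6] used this idea to derive learning curves with features that VC bounds miss, such as a sudden drop to perfect learning. Langford and McAllester [9] made the bounds observable, and Langford [8] sharpened them.

How much of the truth do the shells contain? For each list of true error rates, Theorem 3.1 of [8] builds one class, with independently erring hypotheses, on which the full knowledge bound is nearly attained. This leaves open whether shells describe the class we actually have. It also leaves open whether an algorithm that exploits the structure of the class can do something no shell bound explains.

We answer both questions for shells weighted by a prior, an extension suggested in a footnote of [8]. A prior $\pi$ gives each target $f$ a *shell curve* $s_\pi(f,\cdot)$, which the Gibbs learner achieves. Conversely, under label noise, for every learner $A$ with learning curves $R_A(f,m)$ there is one prior with

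$$s_\pi(f,Cm)\le 2R_A(f,m)+C/m\qquad\text{for all } f \text{ and all } m=1,2,4,\dots$$

Here $C$ depends only on the noise rate. The learner may favor some targets over others, and may favor different targets at different sample sizes.

The closest general converses that we know are cumulative. Haussler and Opper [7] bound the cumulative Bayes log loss on both sides by Laplace transforms of the shell distribution. Ryabko [11] shows that any predictor is matched by a Bayesian mixture to within $O(\log m)$ in cumulative log loss. Such results control the running average of a learning curve. Averaging inserts a logarithm into a curve of order $1/m$, and turns a drop to zero at $m_0$ into a tail of order $m_0/m$. It therefore erases the features that shell bounds were designed to capture.

Other related results concern one sample size or one rate. Wald's complete class theorem [14] allows a new prior for every $m$. Priors built from nets attain rates given by metric entropy [2, 4], but do not follow an arbitrary learner target by target.

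Our upper bound is the localization argument of Catoni [3] and Zhang [15]. Our first lower bound, Theorem 3.2, is an instantaneous relative of the bounds in [7, 15]. The main contribution is Theorem 3.3 and the construction behind it.

The paper proceeds as follows:

1. Section 2 defines the shell curve and shows that it is achievable.
2. Section 3 proves the converses.
3. Section 4 shows which losses are necessary, and treats asymptotics and other statistical models.

## 2 The Shell Curve

Inputs are drawn independently from a fixed distribution $\mu$ on a standard Borel space. The label of $x$ is $f(x)\in\{0,1\}$, flipped independently with probability $\eta<1/2$. Let $P_f$ be the law of one example, and put

$$\tau=1-2\eta,\qquad d(f,h)=\Pr_{x\sim\mu}(f(x)\ne h(x)).$$

The true error rate of $h$ is $e(h)=\eta+\tau d(f,h)$, so the shells are the spheres around the target. The training error rate on a sample $S$ is $\hat e_S(h)$.

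We identify classifiers at distance zero and evaluate them through a jointly measurable version. The class $H$ is any set of classifiers that is closed in the metric $d$. With $\rho=\sqrt d$, it is a complete separable metric space. Targets lie in $H$.

A *learner* $A$ is a measurable, possibly randomized, map from finite samples to $H$. Improper learners are covered by taking $H$ to be all classifiers. Write $A_m(f)$ for the law of $A(S)$ when $S\sim P_f^m$. The learning curve is

$$R_A(f,m)=E_{h\sim A_m(f)}\,d(f,h).$$

If $\eta>0$, then $\mathrm{KL}(P_f\|P_g)=\kappa\, d(f,g)$ with $\kappa=\tau\ln\frac{1-\eta}{\eta}$. For $\eta\ge 0.1$ we have $2\tau^2\le\kappa\le3\tau^2$. By data processing,

$$\mathrm{KL}(A_m(f)\,\|\,A_m(g))\le\kappa m\,d(f,g). \tag{1}$$

We also use the standard change of measure inequality for probability measures $Q$ and $\nu$:

$$\ln\int e^{-\psi}\,dQ\ \ge\ -\int\psi\,d\nu-\mathrm{KL}(\nu\|Q). \tag{2}$$

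Given a prior $\pi$ on $H$, a target $f$ and $\beta>0$, define

$$Z(\beta)=\int e^{-\beta d(f,h)}\pi(dh),\qquad \pi_\beta(dh)=\frac{e^{-\beta d(f,h)}\pi(dh)}{Z(\beta)},\qquad s_\pi(f,\beta)=\int d(f,h)\,\pi_\beta(dh).$$

We call $s_\pi$ the *shell curve*. It depends only on the prior weights of the shells, and it is a form of the annealed learning curve of statistical mechanics [12]. Since $s_\pi=-(\ln Z)'$ and $\ln Z$ is convex, the curve is nonincreasing, and for $\beta<\gamma$,

$$(\gamma-\beta)\,s_\pi(f,\gamma)\le\ln\frac{Z(\beta)}{Z(\gamma)}\le(\gamma-\beta)\,s_\pi(f,\beta). \tag{3}$$

To compare with [8], take no noise and zero training error. The full knowledge bound there is the least $\epsilon$ with $\sum_{h:\,d(f,h)>\epsilon}(1-d(f,h))^m\le\delta$. Replace $(1-d)^m$ by $e^{-\beta d}$, weight the terms by $\pi$, and divide by the total. The condition becomes $\pi_\beta(d>\epsilon)\le\delta$. The shell curve controls this tail, because (3) gives

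$$\pi_{2\beta}(d>\epsilon)\le e^{-\beta\epsilon}\,Z(\beta)/Z(2\beta)\le e^{-\beta(\epsilon-s_\pi(f,\beta))}.$$

Some normalization is needed in any converse, since near copies of the hypotheses inflate the raw sum without making learning harder.

The *Gibbs learner* with parameter $\lambda$ draws $h$ from the distribution proportional to $e^{-\lambda m\hat e_S(h)}\pi(dh)$.

**Theorem 2.1** *(Upper shell bound) Let $0\le\eta<1/2$ and $\alpha\in(0,1]$. For every prior, target and sample size, the Gibbs learner with $\lambda=\alpha\tau/3$ satisfies*

$$R_{\rm Gibbs}(f,m)\le(1+\alpha)\,s_\pi(f,\alpha\tau^2m/9).$$

The theorem follows from a lemma that holds on any metric space with $d=\rho^2$.

**Lemma 2.2** *(Localization, after [3, 15]) Let $0<\theta<\beta'\le\beta$. Suppose a random function $\Lambda$ on $H$ satisfies $E\Lambda(h)\le\beta d(f,h)$ and $Ee^{-\Lambda(h)}\le e^{-\beta'd(f,h)}$ for all $h$. Let $Q$ be proportional to $e^{-\Lambda}\pi$. Then*

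$$E\int d(f,h)\,Q(dh)\le\frac{\beta-\beta'+\theta}{\theta}\,s_\pi(f,\beta'-\theta).$$

**Proof** By Jensen's inequality,

$$\theta\int d(f,h)\,Q(dh)\le\ln\int e^{-\Lambda(h)+\theta d(f,h)}\pi(dh)-\ln\int e^{-\Lambda}d\pi .$$

The first logarithm has expectation at most $\ln Z(\beta'-\theta)$, again by Jensen. By (2) with $\nu=\pi_\beta$, the second has expectation at least

$$-\beta s_\pi(f,\beta)-\mathrm{KL}(\pi_\beta\|\pi)=\ln Z(\beta).$$

Now apply (3). $\square$

**Proof** (of Theorem 2.1) Take $\Lambda(h)=\lambda m(\hat e_S(h)-\hat e_S(f))$ and $\beta=\lambda\tau m$. Then $E\Lambda(h)=\beta d(f,h)$. Using $\sinh\lambda\ge\lambda$ and $\cosh\lambda\le1+\lambda^2$,

$$Ee^{-\Lambda(h)}=\big(1-d(f,h)(1-\cosh\lambda+\tau\sinh\lambda)\big)^m\le e^{-(1-\alpha/3)\beta d(f,h)}.$$

Apply the lemma with $\beta'=(1-\alpha/3)\beta$ and $\theta=\beta/3$. The ratio equals $1+\alpha$, and $\beta'-\theta\ge\beta/3=\alpha\tau^2m/9$. $\square$

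## 3 Lower Bounds

The converse comes in two steps. We first let the prior depend on the sample size, and then remove this dependence. Until Section 3.3 we assume $\eta>0$.

### 3.1 A known sample size

A learner defines a Markov chain on $H$: label a fresh noisy sample with the current hypothesis, train on it, and move to the output. This is the iterated learning chain studied by Griffiths and Kalish [5]. Its stationary distributions are the priors we need.

**Lemma 3.1** *(Stationary prior) If $\pi=\int A_m(g)\,\pi(dg)$, then for every target $f$,*

$$s_\pi(f,2\kappa m)\le 2R_A(f,m).$$

**Proof** Let $\beta=\kappa m$ and $r=R_A(f,m)$. For each $g$, apply (2) with $Q=A_m(g)$ and $\nu=A_m(f)$, and then (1):

$$E_{h\sim A_m(g)}\,e^{-2\beta d(f,h)}\ge e^{-2\beta r-\beta d(f,g)}.$$

Integrating over $g\sim\pi$ gives $Z(2\beta)\ge e^{-2\beta r}Z(\beta)$. The claim follows from (3). $\square$

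On a finite class every learner has a stationary prior. In the other direction, every prior is stationary for some learner, which gives the next result.

**Theorem 3.2** *(Every class and every prior) Let $\bar s(\beta)=E_{f\sim\pi}\,s_\pi(f,\beta)$. For all $H$, $\pi$ and $m$,*

$$\tfrac14\,\bar s(2\kappa m)\ \le\ \inf_A\,E_{f\sim\pi}R_A(f,m)\ \le\ 2\,\bar s(\tau^2m/9).$$

**Proof** The upper bound is Theorem 2.1 with $\alpha=1$. For the lower bound, let $B$ draw from the Bayes posterior. When the target has law $\pi$, so does $B(S)$. Lemma 3.1 therefore gives $\bar s(2\kappa m)\le2E_fR_B(f,m)$.

Given $S$, the target and $B(S)$ have the same law, and each is independent of $A(S)$. The triangle inequality for $d$ then gives $E_fR_B(f,m)\le2E_fR_A(f,m)$. $\square$

### 3.2 An unknown sample size

The stationary priors for different sample sizes may be unrelated. Mixing the chains for $m=1,2,4,\dots$ requires summable weights, which cost a term of order $(\log\log m)/m$. The main theorem avoids this cost.

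**Theorem 3.3** *(Completeness) For every learner $A$ there is a prior $\pi$ on $H$ such that, for all $f\in H$, all $m\in\{1,2,4,\dots\}$ and all $\alpha\in(0,1]$,*

$$s_\pi\!\left(f,\frac{1664\,\kappa m}{\alpha}\right)\le(1+\alpha)R_A(f,m)+\frac{7}{\alpha\kappa m}.$$

If $R_A(f,\cdot)$ is nonincreasing, the bound extends to all $m$ after doubling the constant 1664. Combining Theorems 2.1 and 3.3 gives a comparison between algorithms.

**Corollary 3.4** *For this prior, let the Gibbs learner use $\lambda=\alpha\tau/3$. For every target $f$, every power of two $m$, and every $n\ge15000\,\kappa m/(\alpha\tau)^2$,*

$$R_{\rm Gibbs}(f,n)\le(1+\alpha)^2R_A(f,m)+\frac{14}{\alpha\kappa m}.$$

The theorem rests on a purely metric lemma, which produces one measure that acts as a stationary prior for infinitely many kernels.

**Lemma 3.5** *(Gluing) Let $(H,\rho)$ be a nonempty complete separable metric space, and let $d=\rho^2$. Let $K_0,K_1,\dots$ be Markov kernels on $H$, and let $\beta_j=64^j\beta_0$ with $\beta_0>0$. There is a probability measure $\pi$ with the following property. Suppose that $j\ge0$, $f\in H$, $b\ge0$ and a probability measure $\nu$ satisfy*

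$$\mathrm{KL}(\nu\,\|\,K_j(g))\le\beta_j\,d(f,g)+b\qquad\text{for all }g\in H. \tag{4}$$

*Then, with $r=\int d(f,h)\,\nu(dh)$, for all $\alpha\in(0,1]$,*

$$s_\pi(f,52\beta_j/\alpha)\le(1+\alpha)\,r+\frac{5/\alpha+b}{\beta_j}.$$

Intuitively, we run iterated learning while the sample size performs a random walk with upward drift. The prior is the law of the limiting hypothesis. Each level is visited a constant number of times on average, so no summable weights appear. Long moves are suppressed, which keeps later levels from undoing the work of earlier ones. Occasional downward steps let earlier levels respond to mass that later levels have moved.

The passage from coarse to fine scales is in the spirit of Vol'berg and Konyagin's construction of doubling measures [13]. Summing the iterates of an operator to obtain an almost invariant object is the device of Rubio de Francia [10].

**Proof** Define a Markov chain $(J_t,X_t)$ with $J_0=0$ and $X_0$ arbitrary. From the state $(j,g)$:

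- with probability $1/2$, go to $(j+1,g)$;
- with probability $1/4$, go to $(\max\{j-1,0\},g)$;
- with probability $1/4$, draw $h\sim K_j(g)$, then go to $(j,h)$ with probability $e^{-\beta_jd(g,h)}$ and otherwise stay.

*Step 1: the limit exists.* The level $J_t$ is itself a random walk. It tends to infinity and visits every level. A visit to level $j$ is the last exactly when the walk steps up and never returns, which has probability $\frac12\cdot\frac12=\frac14$. So from any starting state, each level is visited at most 4 times in expectation.

One step at level $i$ moves $X_t$ an expected $\rho$-distance of at most

$$\tfrac14\sup_{u\ge0}ue^{-\beta_iu^2}\le\tfrac18\beta_i^{-1/2}.$$

The expected total distance traveled at level $i$ is therefore at most $\frac12\beta_i^{-1/2}$. This is summable, so $X_t$ converges almost surely. Let $\pi$ be the law of the limit $X_\infty$.

Define the finite measures $G_j(\cdot)=\sum_t\Pr(J_t=j,\ X_t\in\cdot)$. Counting only arrivals from level $j+1$, or only arrivals by an accepted move, gives

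$$G_j\ge\tfrac14G_{j+1}, \tag{5}$$

$$G_j(dh)\ge\tfrac14\int G_j(dg)\,e^{-\beta_jd(g,h)}K_j(g,dh). \tag{6}$$

Now fix $j,f,b,\nu$ satisfying (4), with $r<\infty$. Write

$$\beta=\beta_j,\qquad W=\int e^{-3\beta d(f,g)}\,G_j(dg).$$

We compare two values of $Z$ with $W$.

*Step 2: enough mass ends near $f$.* Start the chain at $(j,g)$. The expected distance traveled at levels above $j$ is at most $\frac12\sum_{i>j}\beta_i^{-1/2}=\beta^{-1/2}/14$. By Markov's inequality, with probability at least $\frac14-\frac1{14}\ge\frac18$, this visit to $j$ is the last and $\rho(g,X_\infty)\le\beta^{-1/2}$.

Decomposing according to the time of the last visit to $j$, we get for every $\gamma>0$

$$Z(\gamma)\ge\tfrac18\int\exp\!\big(-\gamma(\rho(f,h)+\beta^{-1/2})^2\big)\,G_j(dh).$$

Substitute (6) and use $d(g,h)\le2d(f,g)+2d(f,h)$:

$$Z(\gamma)\ge\tfrac1{32}\int G_j(dg)\,e^{-2\beta d(f,g)}\int e^{-\psi(h)}K_j(g,dh),$$

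where $\psi(h)=2\beta d(f,h)+\gamma(\rho(f,h)+\beta^{-1/2})^2$. Since $(x+y)^2\le(1+\frac\alpha2)x^2+(1+\frac2\alpha)y^2$,

$$\int\psi\,d\nu\ \le\ \Psi:=2\beta r+\gamma\left[\Big(1+\frac\alpha2\Big)r+\frac{1+2/\alpha}{\beta}\right].$$

By (2) and (4), the inner integral is at least $e^{-\Psi-b-\beta d(f,g)}$. Hence

$$Z(\gamma)\ge\tfrac1{32}\,e^{-\Psi-b}\,W. \tag{7}$$

*Step 3: later levels add little competing mass.* Let $B=12\beta$ and $\phi(h)=e^{-Bd(f,h)}$. We claim that for all $i>j$ and all $g,h$,

$$e^{-\beta_id(g,h)}\,(\phi(h)-\phi(g))_+\le\sqrt{B/\beta_i}\;e^{-3\beta d(f,g)}. \tag{8}$$

Put $x=\rho(f,g)$, $y=\rho(f,h)$ and $u=\rho(g,h)$. We may assume $y<x$. The triangle inequality gives $x-y\le u$ and $y^2\ge x^2/2-u^2$. Using $ve^{-Bv^2/2}\le(eB)^{-1/2}$,

$$\phi(h)-\phi(g)=\int_y^x2Bv\,e^{-Bv^2}dv\le2\sqrt{B/e}\;u\,e^{-By^2/2}\le2\sqrt{B/e}\;u\,e^{Bu^2/2}e^{-Bx^2/4}.$$

Because $\beta_i\ge B$, we have $ue^{Bu^2/2-\beta_iu^2}\le(e\beta_i)^{-1/2}$. As $2/e<1$, this proves (8).

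After its last visit to level $j$, the chain steps up without moving $X_t$ and then stays above $j$. Since $\phi$ is continuous, telescoping from that visit gives

$$\phi(X_\infty)\le\sum_{t:\,J_t=j}\phi(X_t)+\sum_{t:\,J_t>j}\big(\phi(X_{t+1})-\phi(X_t)\big)_+ .$$

The first sum has expectation at most $W$. For the second, use (8) at level $i=j+k$, together with $G_{j+k}\le4^kG_j$ from (5). This yields

$$Z(12\beta)\le W+\frac14\sum_{k\ge1}\sqrt{12}\;8^{-k}\,4^k\,W\le2W. \tag{9}$$

*Step 4: conclusion.* Take $\gamma=(12+40/\alpha)\beta$, which is at most $52\beta/\alpha$. By (3), (7) and (9),

$$s_\pi(f,\gamma)\le\frac{\alpha}{40\beta}\,(\Psi+b+\ln64).$$

The coefficient of $r$ on the right is $(1+0.3\alpha)(1+0.5\alpha)+0.05\alpha\le1+\alpha$. The remaining terms equal

$$\frac{(1+0.3\alpha)(1+2/\alpha)+\alpha(b+\ln64)/40}{\beta}\le\frac{5/\alpha+b}{\beta}.$$

Monotonicity of the shell curve finishes the proof. $\square$

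**Proof** (of Theorem 3.3) Set $\beta_0=\kappa$. Assign $m=2^i$ to level $j=\lceil i/6\rceil$, so that $\kappa m\le\beta_j\le32\kappa m$. Let $K_j$ be the uniform mixture of the kernels $A_m$ assigned to level $j$. There are at most six of them.

Since $K_j\ge A_m/6$, inequality (1) shows that (4) holds with $\nu=A_m(f)$ and $b=\ln6<2$. Apply Lemma 3.5, noting that $52\cdot32=1664$. $\square$

### 3.3 No label noise

When $\eta=0$, inequality (1) is unavailable. We can still feed the learner artificially noisy labels while building the prior. No guarantee on its behavior for such samples is needed.

**Theorem 3.6** *(Noise-free completeness) Let $\eta=0$. For every learner $A$ there is a prior $\pi$ such that, for all $f\in H$, all powers of two $m$, and all $\epsilon$ with $\max\{R_A(f,m),1/m\}\le\epsilon\le1/2$,*

$$s_\pi\big(f,\ 3328\,m\lceil\log_2(1/\epsilon)\rceil\big)\le12\epsilon .$$

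**Proof** For $k\ge1$, let $A_{m,k}(g)$ be the law of the learner's output on $m$ examples labeled by $g$ with noise rate $q=2^{-k}$. The divergence of one clean example of $f$ from one such noisy example is at most

$$d(f,g)\ln\frac1q+\ln\frac1{1-q}\le k\,d(f,g)+2q.$$

Set $\beta_0=1$ and assign $(m,k)$ to the least level $j$ with $\beta_j\ge km$. Then $\beta_j\le64km$. For each $k$, a level receives at most six powers of two. We may therefore choose $K_j$ to give weight at least $2^{-k}/6$ to each kernel $A_{m,k}$ assigned to it.

Now take $k=\lceil\log_2(1/\epsilon)\rceil$, so that $q\le\epsilon$. By data processing, (4) holds with $\nu=A_m(f)$ and $b=2\epsilon m+k+2$. Lemma 3.5 with $\alpha=1$ gives

$$s_\pi(f,52\cdot64\,km)\le2\epsilon+\frac{2\epsilon m+k+7}{km}\le4\epsilon+\frac8m\le12\epsilon.\qquad\square$$

## 4 Discussion

Under label noise and up to the stated losses, designing a learner for a known input distribution is the same problem as choosing a prior, and shell weights suffice to analyze the result.

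These are full knowledge statements, and they do not supply a new observable bound. The prior depends on $\mu$ and $\eta$, the constants are large, and we make no claim about computation. Arbitrary label distributions under zero-one loss are not covered.

### 4.1 An Example

The independent features used in the lower bound of [8] show that three qualifications in our theorems are necessary. Let $x\in\{0,1\}^N$ have independent coordinates with mean $q\le1/2$, and let $h_k(x)=x_k$. Distinct $h_k$ are at distance $2q(1-q)\in[q,2q]$. For any prior on any classifiers,

$$s_\pi(h_k,\beta)\le q/8\ \text{ for all }k\quad\Longrightarrow\quad\beta\ge\frac{\ln(N/2)}{3q}. \tag{10}$$

To see this, let $U_k$ be the closed $d$-ball of radius $q/4$ around $h_k$. These balls are disjoint, and their union $U$ lies within distance $3q$ of each $h_k$. Markov's inequality for the target $h_k$ gives $\pi_\beta(U_k)\ge1/2$. Thus $\pi(U_k)>0$ and

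$$\pi(U_k)\ge Z(\beta)/2\ge e^{-3q\beta}\pi(U)/2.$$

Summing over $k$ proves (10).

1. **The logarithm in Theorem 3.6.** Take $\eta=0$ and $N=\lceil2q^{-qm/4}\rceil$. Except with probability $e^{-qm/8}$, the sample has at least $qm/2$ positive examples. A learner returning any consistent $h_k$ therefore has error at most $e^{-qm/8}+Nq^{qm/2}$ on each of these targets, which tends to zero. Given $C\ge1$, set $\epsilon=q/(8C)$ and let $m$ be large. By (10), shell curves of at most $C\epsilon$ require $\beta\ge(m/12)\ln(1/q)$. For small $q$ this is of order $m\log(1/\epsilon)$.

2. **The additive term in Theorem 3.3.** Take $N=3$ and a learner that ignores the data and returns $h_1,h_2,h_3$ at sample sizes $m,2m,4m$. Each target has zero error at one of these sizes. Given $\beta\ge1$, choose $q=1/(8\beta)$. By (10), some target has $s_\pi(h_k,\beta)>1/(64\beta)$. So a term of order $1/m$ is unavoidable.

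3. **The spacing of the sample sizes.** Let the learner return $h_k$ at sample size $N+k$. A version of Theorem 3.3 for all integers $m$ would give $s_\pi(h_k,CN)\le C/N$ for every $k$. With $q=8C/N$ and $N$ large, this contradicts (10). Either some spacing or a condition such as monotonicity is required.

### 4.2 Asymptotics

The results say something in both of the limits considered in [8].

1. **A fixed class.** Suppose one learner achieves error $O(D_k/m)$ under label noise on each of the subclasses $H_1,H_2,\dots$, where $D_k\ge1$. Then one prior gives the Gibbs learner all of these rates, with no factor of $\log m$. Likewise, one prior attains the minimax learning curve of any class at all sample sizes, within the losses of Corollary 3.4.

2. **A growing class.** Let $m$ be proportional to $\ln|H|$, with $\eta>0$ fixed. Suppose the averaged shell curve drops from at least $a>0$ to $o(1)$ at $\beta=t\ln|H|$. By Theorem 3.2, every learner has average error at least $a/4$ when $m/\ln|H|<t/(2\kappa)$. The Gibbs learner has average error $o(1)$ when $m/\ln|H|>9t/\tau^2$. A predicted transition to perfect learning therefore takes place, for every class, within a constant factor of its predicted location.

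### 4.3 Connection with Bayesian Estimation

Lemmas 2.2 and 3.5 use nothing about classification. Let $\{P_f\}$ be any model with jointly measurable densities $p_f$, indexed by a complete separable metric space with loss $d=\rho^2$. Assume that for some $\kappa,\kappa'>0$,

$$\mathrm{KL}(P_f\|P_g)\le\kappa\,d(f,g),\qquad\int\sqrt{p_fp_g}\le e^{-\kappa'd(f,g)}.$$

Examples include the Gaussian sequence model on $\ell^2$, estimation of arbitrary label probabilities in $[\eta,1-\eta]$ under squared loss, and estimation of densities bounded above and away from zero under squared Hellinger loss.

**Corollary 4.1** *For every estimator $A$ in such a model there is one prior with the following property. Let $T$ draw from the posterior formed with the square root of the likelihood. For every $f$, every power of two $m$, and every $n\ge3328\,\kappa m/\kappa'$,*

$$R_T(f,n)\le\frac{2\kappa}{\kappa'}\,R_A(f,m)+\frac{7}{\kappa'm}.$$

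**Proof** Apply Lemma 2.2 to $\Lambda(h)=\frac12\sum_{i\le n}\ln(p_f/p_h)(z_i)$, where the $z_i$ are the observations. Take $\beta=\kappa n/2$, $\beta'=\kappa'n$ and $\theta=\beta'/2$. Jensen's inequality gives $\beta'\le\beta$ unless the model is a single point. We get $R_T(f,n)\le(\kappa/\kappa')\,s_\pi(f,\kappa'n/2)$. The proof of Theorem 3.3 used only (1) and Lemma 3.5, so it applies here. Take $\alpha=1$. $\square$

For the untempered posterior we obtain a weaker statement. Return to classification with $\eta>0$, and let $V$ predict by majority vote under the Bayes posterior.

**Proposition 4.2** *For every learner $A$ there is one prior such that, for every $f$ and every $m=2^i$,*

$$\frac1m\sum_{n=m}^{2m-1}R_V(f,n)\le\frac{4\kappa}{\tau^2}R_A(f,m)+\frac{2\ln\big(2(i+1)(i+2)\big)}{\tau^2m}.$$

**Proof** Let $w_i=1/((i+1)(i+2))$ and $K=\sum_iw_iA_{2^i}$. Put $\pi=\sum_{t\ge0}2^{-t-1}K^t(h_0)$ for any $h_0\in H$. Then $\pi\ge\frac{w_i}2\int A_m(g)\,\pi(dg)$.

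Let $M_n=\int P_g^n\,\pi(dg)$ and $\nu=A_m(f)$. By data processing,

$$\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(P_f^m\|M_m)+\ln(2/w_i).$$

Applying (2) to the log likelihood gives Barron's resolvability bound [1]:

$$\mathrm{KL}(P_f^{2m}\|M_{2m})\le2\kappa mR_A(f,m)+\mathrm{KL}(\nu\|\pi).$$

By the chain rule, the expected divergences of $P_f$ from the posterior predictive distributions at $n=m,\dots,2m-1$ sum to at most $2\kappa mR_A(f,m)+\ln(2/w_i)$. Wherever the vote differs from $f(x)$, the predictive probability of that label is at most $1/2$, while its true probability is $1-\eta$. By Pinsker's inequality, the divergence at such an $x$ is at least $\tau^2/2$. $\square$

We do not know whether the averaging and the $\log\log m$ term can be removed for the untempered posterior.
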